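# The Price of a Stable Sample-Dependent Prior under a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds for sample-dependent priors of infinite-Rényi sensitivity $\epsilon$ add a penalty to the usual relative entropy term. We study the smallest valid penalty for each fixed hypothesis set and data distribution, for countable hypothesis sets, losses in $[0,1]$ and $0<\epsilon\le1$. Up to a constant factor and an additive $O(1/\sqrt m)$, it equals the largest expected generalization gap of such a prior. For the zero-one loss, we show that this gap has the same order as a trade-off between $L_1$ approximation of the loss class and Gaussian width. The same holds under an $L_4$–$L_2$ norm equivalence, with constants depending on that equivalence. For arbitrary bounded losses it holds up to one logarithmic factor. The sharp lower bounds come from stable priors built on a majorizing-measure tree. An example shows that Rademacher complexities, even at all sample sizes, do not determine the penalty.

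## 1 Introduction

A PAC-Bayes bound controls the generalization gap of a posterior $Q$ through its relative entropy to a prior. Awasthi, Kale, Karp and Mohri [1] allow the prior $P_S$ to depend on the sample $S$, provided that replacing one of the $m$ points changes each probability by a factor of at most $e^\epsilon$. Their Theorem 5 charges for this dependence through terms that include
$$\epsilon^{2/3}\,\mathfrak R_m(\mathcal H)^{1/3},\qquad \epsilon^{4/5},\qquad \epsilon\sqrt m\,\mathfrak R_m(\mathcal H),$$
where $\mathfrak R_m(\mathcal H)$ is the Rademacher complexity under the data distribution. The penalty thus depends jointly on the sensitivity, the hypothesis set and the distribution. We ask how far it can be reduced when all three are fixed.

**Related work.** The condition on $P_S$ is pure differential privacy. Building on Dziugaite and Roy [2] and the max-information bounds of Dwork et al. [3], Rivasplata et al. [4] obtain a penalty of order $\epsilon$. Later work treats other privacy notions and algorithms [5, 6]. These privacy terms do not adapt to the hypothesis set. Lower bounds for private generalization, such as that of Bassily et al. [7], choose their own loss and distribution, whereas ours apply to a given one.

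Chaining has been combined with PAC-Bayes bounds [8], with multilevel Gibbs distributions [9], and with private query release [10]. Liu [11] gives a rate-distortion bound for Gaussian processes under a mutual information constraint and reports its sharpness. That constraint limits total information, while sensitivity limits the influence of every point on every sample.

**Our results.** Let $\mathcal F$ be the class of centered loss functions and let $w$ denote Gaussian width. The relevant quantity is
$$\Psi_{\epsilon,m}=\inf_{\mathcal G}\Big\{\epsilon\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_1+\frac{w(\mathcal G)}{\sqrt m}\Big\},\tag{1}$$
where $\mathcal G$ ranges over countable subsets of $L_2$. Its form is that of the functional in the Bernoulli theorem of Bednorz and Latała [12]. For losses in $[0,1]$ and $\epsilon\le1$, we show that a penalty of order $\Psi_{\epsilon,m}$ always suffices. For the zero-one loss, every countable hypothesis set and every distribution admit priors whose expected gap has this order. For general bounded losses our lower bound loses a logarithm.

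Section 2 introduces notation. Section 3 reduces the problem to an expectation and gives the upper bound. Section 4 gives the lower bounds and examples. Proofs are in the appendix.

## 2 Preliminaries

Fix a countable hypothesis set $\mathcal H$, a loss $L:\mathcal H\times\mathcal Z\to[0,1]$ and a distribution $\mathcal D$ on $\mathcal Z$. Norms and inner products of functions are taken under $\mathcal D$. The letters $c,C$ denote positive absolute constants. Let
$$f_h=L(h,\cdot)-\mathbb E_{z\sim\mathcal D}L(h,z),\qquad \mathcal F=\{f_h:h\in\mathcal H\}.$$
Then $|f_h|\le1$ and $\|f_h\|_1\le1/2$. For $S=(z_1,\dots,z_m)\sim\mathcal D^m$, the expected loss minus the empirical loss is
$$\operatorname{gap}_S(h)=-\frac1m\sum_{i=1}^m f_h(z_i),\qquad \operatorname{gap}_S(Q)=\mathbb E_{h\sim Q}\operatorname{gap}_S(h).$$

A family of priors $(P_S)_{S\in\mathcal Z^m}$ has *sensitivity* $\epsilon$ if $P_S(h)\le e^\epsilon P_{S'}(h)$ for all $h$ and all $S,S'$ differing in one point. As in [1], any such family is allowed, so it may be chosen with knowledge of $\mathcal D$. Define
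$$W_{\epsilon,m}=\sup\ \mathbb E_S\operatorname{gap}_S(P_S),$$
where the supremum is over families of sensitivity $\epsilon$.

Let $(X_v)_{v\in L_2}$ be the centered Gaussian process with $\mathbb E X_uX_v=\langle u,v\rangle$, and let $w(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}X_g$. For a finite set $T$ of at least two distinct elements of $L_2$, let $r(T)$ be its least pairwise $L_2$ distance. Call a process $(Y_v)_{v\in L_2}$ *subgaussian* if it is linear in $v$ and $\mathbb Ee^{Y_v}\le e^{2\|v\|_2^2}$ for all $v$. We use three classical results [13].

* **Sudakov minoration.** $w(T)\ge c\,r(T)\sqrt{\log|T|}$.
* **Majorizing measure theorem.** There are nested partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots$ of $T$ with $|\mathcal A_n|\le2^{2^n}$ and $\sum_n2^{n/2}\operatorname{diam}A_n(f)\le Cw(T)$ for all $f\in T$. Here $A_n(f)$ is the cell containing $f$, and diameters are in $L_2$.
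* **Subgaussian comparison.** If $Y$ is subgaussian and $\mathcal G$ is countable, then $\mathbb E\sup_{g\in\mathcal G}Y_g\le Cw(\mathcal G)$.

## 3 Learning bounds for stable priors

We first show that $W_{\epsilon,m}$ governs the penalty, for every bounded loss.

**Theorem 1.** *Let $0<\epsilon\le1$ and let $(P_S)$ have sensitivity $\epsilon$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every distribution $Q$ on $\mathcal H$ satisfies*
$$\operatorname{gap}_S(Q)\le32\,W_{\epsilon,m}+7\sqrt{\frac{\mathsf D(Q\|P_S)+1+\log(1/\delta)}{m}}.$$
*Conversely, suppose this holds for all such families and all $\delta$, with $\gamma$ in place of $32W_{\epsilon,m}$ and $K\ge0$ in place of $7$. Then $\gamma\ge W_{\epsilon,m}-K\sqrt{2/m}$.*

**Theorem 2.** *For $0<\epsilon\le1$, we have $W_{\epsilon,m}\le C\,\Psi_{\epsilon,m}$.*

We also have $W_{\epsilon,m}\le\epsilon$ by Lemma 1 below, and $W_{\epsilon,m}\le2\mathfrak R_m(\mathcal H)$ by symmetrization. Up to constants, Theorem 1 therefore implies both [1, Theorem 5] and a penalty of order $\epsilon$.

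## 4 Lower bounds

### 4.1 Priors built on a majorizing-measure tree

Define the *spread* of a finite set $T\subseteq\mathcal F$ by
$$\operatorname{sp}(T)=\min_{f\ne g\in T}\frac{\|f-g\|_2^4}{\|f-g\|_4^4}\in(0,1].$$
If $|f-g|$ is constant on its support, this ratio is the probability of the support. The following is our main construction.

**Theorem 3.** *Let $0<\epsilon\le1$. Every finite $T\subseteq\mathcal F$ of at least two distinct elements of $L_2$ satisfies*
$$W_{\epsilon,m}\ \ge\ c\,w(T)\,\min\Big\{\frac1{\sqrt m},\ \epsilon\sqrt{\frac{\operatorname{sp}(T)}{\log|T|}}\Big\}.$$

In particular, a stable prior has expected gap of order at least $w(T)/\sqrt m$ whenever $\log|T|\le\epsilon^2m\operatorname{sp}(T)$. The prior descends the tree of partitions of $T$, choosing each child by an exponential mechanism [14]. The temperatures are set so that the sensitivities are summable and the selection errors total a small fraction of $w(T)$.

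**Corollary 1.** *Let $0<\epsilon\le1$. Suprema below are over sets $T$ as in Theorem 3, and an empty supremum is zero.*

*(a) If $L$ takes values in $\{0,1\}$, then, up to absolute constants,*
$$W_{\epsilon,m}\asymp\Psi_{\epsilon,m}\asymp\sup_T\min\Big\{\frac{w(T)}{\sqrt m},\ \epsilon\,r(T)^2\Big\}.$$

*(b) If $\|f-g\|_4\le\kappa\|f-g\|_2$ for all $f,g\in\mathcal F$, then, up to constants depending only on $\kappa\ge1$,*
$$W_{\epsilon,m}\asymp\Psi_{\epsilon,m}\asymp\sup_T\min\Big\{\frac{w(T)}{\sqrt m},\ \epsilon\,r(T)\Big\}.$$

For the zero-one loss, the order of $W_{\epsilon,m}$ thus depends on the learning problem only through the metric space $(\mathcal F,\|\cdot\|_2)$.

### 4.2 Arbitrary bounded losses

In general, a difference $f-g$ may have rare large values that make its spread small. A second construction uses monotone scores, so that those values cannot reduce the expected gap.

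**Theorem 4.** *For every loss with values in $[0,1]$ and $0<\epsilon\le1$,*
$$\Psi_{\epsilon,m}\le C\,W_{\epsilon,m}\log\frac{e\epsilon}{W_{\epsilon,m}},$$
*where the right side is read as zero if $W_{\epsilon,m}=0$.*

The following consequences involve no logarithmic loss.

**Corollary 2.** *Fix $0<\epsilon\le1$ and any loss with values in $[0,1]$.*

*(a) $W_{\epsilon,m}\to0$ as $m\to\infty$ if and only if $\mathcal F$ is totally bounded in $L_1(\mathcal D)$.*

*(b) $c\,w(\mathcal F)\le\liminf_m\sqrt m\,W_{\epsilon,m}\le\sup_m\sqrt m\,W_{\epsilon,m}\le Cw(\mathcal F)$.*

The condition in (a) parallels Benedek and Itai's criterion for learnability under a fixed distribution [15]. Here it decides whether the expected gaps of all stable priors vanish.

### 4.3 Examples

**Rademacher complexities do not determine the penalty.** Let $\mathcal D$ be uniform on $[0,1]$ and fix a rational $\eta\in(0,1/4]$. Let the losses be the indicators of finite unions of rational intervals of total length at most $\eta$. They shatter every finite set, so for every $n$ and every $\eta$,
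$$\mathfrak R_n(\mathcal H)=\mathbb E\sup_h\frac1n\sum_{i=1}^n\sigma_iL(h,z_i)=\frac12.$$
Yet $W_{\epsilon,m}\asymp\epsilon\eta$ for every $m$. For the upper bound, take $\mathcal G=\{0\}$ in (1). For the lower bound, consider for each $k$ the set of $z\in[0,2\eta)$ such that the $k$-th binary digit of $z/(2\eta)$ is one. Their centered indicators have pairwise distance $\sqrt\eta$. Corollary 1(a) and Sudakov minoration, applied to arbitrarily many of them, give the claim.

**Polynomial entropy.** Suppose the logarithm of the $L_2$ packing number of $\mathcal F$ has order $r^{-q}$ as $r\to0$, with $q>2$. By Sudakov's and Dudley's bounds, the largest width of an $r$-separated subset has order $r^{1-q/2}$. For large $\epsilon^2m$, Corollary 1 gives
$$W_{\epsilon,m}\asymp\epsilon(\epsilon^2m)^{-2/(q+2)}\ \text{ in case (a)},\qquad W_{\epsilon,m}\asymp\epsilon(\epsilon^2m)^{-1/q}\ \text{ in case (b)},$$
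with constants depending on the class.

## 5 Conclusion

For a fixed hypothesis set and distribution, we determined the sensitivity penalty up to constants and an additive $O(1/\sqrt m)$, for zero-one losses and for classes with equivalent $L_4$ and $L_2$ norms. For other bounded losses our explicit bounds differ by a logarithm, and we do not know whether it is necessary. We have kept the relative entropy term in its usual form and make no claim that it is optimal for each problem.

## References

[1] P. Awasthi, S. Kale, S. Karp, M. Mohri. PAC-Bayes learning bounds for sample-dependent priors. NeurIPS, 2020.

[2] G. K. Dziugaite, D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. NeurIPS, 2018.

[3] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[4] O. Rivasplata, I. Kuzborskij, C. Szepesvári, J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. NeurIPS, 2020.

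[5] B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. arXiv:2507.06969.

[6] C. H. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222.

[7] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[8] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.

[9] A. R. Asadi, E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. JMLR, 2020.

[10] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.

[11] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[12] W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. Annals of Mathematics, 2014.

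[13] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[15] G. Benedek, A. Itai. Learnability with respect to fixed distributions. Theoretical Computer Science, 1991.

[16] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.

[17] D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.

## A Proofs of results in Section 3

### A.1 Two lemmas

The first lemma examines the sample conditionally on the hypothesis, as in [16].

**Lemma 1.** *Let $(P_S)$ have sensitivity $\epsilon\le1$, and draw $h\sim P_S$. There are functions $u_h$ with $|u_h|\le2\epsilon$ such that, for all $v\in L_2$,*
$$\langle u_h,v\rangle=\mathbb E\Big[\mathbb E_{\mathcal D}v-\frac1m\sum_iv(z_i)\ \Big|\ h\Big].$$
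*The process $v\mapsto\sqrt m\langle u_h,v\rangle$ is subgaussian. Moreover, $W_{t,m}\le t$ for all $t>0$.*

*Proof.* Set $u_h(z)=1-\frac1m\sum_i\Pr[h\mid z_i=z]/\Pr[h]$. The identity is Bayes' rule. Each ratio lies in $[e^{-\epsilon},e^\epsilon]$, so $|u_h|\le2\epsilon$. Hence $\mathbb E\operatorname{gap}_S(P_S)=\mathbb E\langle u_h,f_h\rangle\le\epsilon$. This proves the last claim for $t\le1$, and it is trivial for $t>1$.

Write $v=v_1+v_2$ with $v_1=v\mathbf 1\{|v|\le m\}$. Then $\langle u_h,v_2\rangle\le2\|v_2\|_1\le2\|v_2\|_2^2/m$. By Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\langle u_h,v_1\rangle}\le\big(e^{\mathbb Ev_1/m}\,\mathbb Ee^{-v_1/m}\big)^m\le e^{\|v_1\|_2^2/m}.$$
Thus $\mathbb Ee^{\langle u_h,v\rangle}\le e^{2\|v\|_2^2/m}$. Apply this to $\sqrt m\,v$. ∎

The second lemma uses the standard argument for privacy amplification by subsampling.

**Lemma 2.** *If $m'\ge m$, then $W_{\epsilon,m}\ge W_{\epsilon,m'}$. If $\epsilon\le1$, then $W_{4\epsilon,m}\le32W_{\epsilon,m}$.*

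*Proof.* Given a family on $m'$ points, pad $S$ with fresh draws from $\mathcal D$, permute uniformly, and average the resulting priors. Averaging preserves sensitivity. Each original point occupies a uniformly random position, so the expected gap is unchanged.

Given a family of sensitivity $4\epsilon$, keep each point independently with probability $p=1/32$, replace the others by fresh draws, and average. This multiplies the expected gap by $p$. Fix all points but one, and let $a(z)$ be the probability of a given $h$ when that point is kept and equals $z$. The new probability of $h$ is $pa(z)+(1-p)\mathbb Ea$. Since $\sup a\le e^{4\epsilon}\inf a$, its ratio at any two values of $z$ is at most $1+p(e^{4\epsilon}-1)\le e^\epsilon$. The last step uses $1+e+e^2+e^3\le32$. ∎

### A.2 Proof of Theorem 1

For $t\ge\epsilon$, define
$$\Phi_t(S)=\frac1{tm}\log\sum_hP_S(h)e^{tm\operatorname{gap}_S(h)}.$$
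Replacing one point changes each summand by a factor of at most $e^{2t}$. Thus $\Phi_t$ has bounded differences $2/m$, and the normalized summands form a family $(P^t_S)$ of sensitivity $4t$. Since
$$\Phi_t(S)=\operatorname{gap}_S(P_S^t)-\frac{\mathsf D(P_S^t\|P_S)}{tm},$$
we have $\mathbb E\Phi_t\le W_{4t,m}$.

Let $t_j=\max\{\epsilon,\sqrt{j/m}\}$ for integers $j\ge1$. Lemmas 1 and 2 give $W_{4t_j,m}\le32W_{\epsilon,m}+4\sqrt{j/m}$. Apply McDiarmid's inequality to $\Phi_{t_j}$ with failure probability $2^{-j}\delta$. With probability at least $1-\delta$, for all $j$ and $Q$,
$$\begin{aligned}
\operatorname{gap}_S(Q)&\le\Phi_{t_j}(S)+\frac{\mathsf D(Q\|P_S)}{t_jm}&&\text{(Donsker–Varadhan)}\\
&\le32W_{\epsilon,m}+4\sqrt{\frac jm}+\sqrt{\frac{2(j+\log(1/\delta))}m}+\frac{\mathsf D(Q\|P_S)}{\sqrt{jm}}.
\end{aligned}$$
Choose $j=\lfloor\mathsf D(Q\|P_S)\rfloor+1$.

For the converse, take $Q=P_S$ and integrate the resulting quantile bound over $\delta$, using $\int_0^1\sqrt{1+\log(1/\delta)}\,d\delta\le\sqrt2$. ∎

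### A.3 Proof of Theorem 2

Suppose each $f_h$ has some $g_h\in\mathcal G$ with $\|f_h-g_h\|_1\le\eta$. By Lemma 1 and subgaussian comparison,
$$\mathbb E\operatorname{gap}_S(P_S)=\mathbb E\langle u_h,f_h-g_h\rangle+\mathbb E\langle u_h,g_h\rangle\le2\epsilon\eta+\frac{Cw(\mathcal G)}{\sqrt m}.\qquad∎$$

## B Proofs of results in Section 4

### B.1 Proof of Theorem 3

Write $w=w(T)$ and $\nu=\operatorname{sp}(T)$, and identify each element of $T$ with one hypothesis. We will choose a large absolute constant $M$, and then a large absolute constant $M'$. By the first part of Lemma 2 we may increase $m$. It therefore suffices to prove $W_{\epsilon,m}\ge cw/\sqrt m$ when
$$m\ge\frac{M'\log|T|}{\epsilon^2\nu}.\tag{2}$$

**Step 1: the tree.** Let $J\ge1$ be least with $2^{2^J}\ge|T|$, so that $2^J\le3\log|T|$. Take the partitions from the majorizing measure theorem and replace $\mathcal A_J$ by the partition into singletons. View the cells, labeled by their levels, as a tree, and end each branch at its first singleton. Write $\Delta_A$ for the diameter of a cell $A$. Along every branch $(A_n)$,
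$$\sum_n2^{n/2}\Delta_{A_n}\le Cw.\tag{3}$$

Choose a representative $f_A\in A$ for each cell. For a child $B$ of $A$, let $d_B=f_B-f_A$. Let $d'_B$ be the function $d_B\mathbf 1\{|d_B|\le M\Delta_A/\sqrt\nu\}$ minus its mean. Since $d_B$ is centered and $\|d_B\|_4^4\le\Delta_A^4/\nu$,
$$\sup_z|d'_B(z)|\le\frac{2M\Delta_A}{\sqrt\nu},\qquad\|d_B-d'_B\|_2\le\frac{\Delta_A}M.\tag{4}$$
Let $g_f$ and $e_f$ be the sums of $d'_B$ and of $d_B-d'_B$, respectively, along the branch of $f$. Then $f=f_T+g_f+e_f$.

Any subgaussian process satisfies $\Pr[|Y_v|>x\|v\|_2]\le2e^{-x^2/8}$. Take a union bound over the at most $2^{2^{n+1}}$ children of level-$n$ cells, and then over $n$. For $x\ge8$, with probability at least $1-Ce^{-x^2/16}$, every child $B$ of every level-$n$ cell $A$ has $|Y_{d_B-d'_B}|\le x2^{n/2}\Delta_A/M$. By (3),
$$\mathbb E\max_{f\in T}|Y_{e_f}|\le Cw/M.\tag{5}$$
Applying (5) to the Gaussian process $X$ gives $w(\{g_f\})\ge w/2$ for large $M$.

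**Step 2: the priors.** We use a nested logit rule [17]. For $y\in\mathbb R^T$, let $V_{\{f\}}(y)=y_f$ at the leaves. For an internal cell $A$ of level $n$, set
$$\beta_A=\frac{M2^{n/2}}{\Delta_A},\qquad V_A(y)=\frac1{\beta_A}\log\sum_{B\text{ child of }A}e^{\beta_AV_B(y)}.$$
Let $V$ be the function at the root. Let $p_y$ be the law of the leaf reached by moving from each $A$ to its child $B$ with probability $e^{\beta_A(V_B-V_A)}$.

The value $V_A$ equals the mean of $V_B$ under this move plus $1/\beta_A$ times the entropy of the move. That entropy is at most $2^{n+1}\log2$. Hence, by (3),
$$\max_fy_f\le V(y)\le\sum_fp_y(f)y_f+Cw/M.\tag{6}$$

Let $\xi(z)=-(g_f(z))_{f\in T}/\sqrt m$, and define
$$P_S=p_{y(S)},\qquad y(S)=\sum_{i=1}^m\xi(z_i).$$

By (4), the coordinates of $\xi(z)$ in a level-$n$ cell $A$ lie in an interval of length $4M(J-n)\Delta_A/\sqrt{m\nu}$. Each $V_A$ is monotone and commutes with adding a constant to its coordinates. Adding $\tau\xi(z)$ to $y$, with $|\tau|\le1$, therefore changes $V_B-V_A$ by at most this length. Summing along a branch, for all $y,z,f$,
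$$\Big|\log\frac{p_{y+\tau\xi(z)}(f)}{p_y(f)}\Big|\le\frac{4M^2}{\sqrt{m\nu}}\sum_{n<J}2^{n/2}(J-n)\le CM^2\sqrt{\frac{\log|T|}{m\nu}}\le\frac\epsilon2.\tag{7}$$
The last step uses (2) with $M'$ large. Replacing a point removes one vector $\xi(z)$ and adds another, so $(P_S)$ has sensitivity $\epsilon$.

**Step 3: comparison with a Gaussian vector.** Fix a direction $v\in\mathbb R^T$, viewed as a random variable under $p_y$. Differentiating the recursion in this direction gives $V_A'=\mathbb E[v\mid A]$ and
$$V_A''=\sum_Bp_y(B\mid A)V_B''+\beta_A\Big(\operatorname{Var}(v\mid A)-\sum_Bp_y(B\mid A)\operatorname{Var}(v\mid B)\Big).$$
Let $\beta_A^-$ be the value of $\beta$ at the parent of $A$, taken to be zero at the root. Summing over the tree,
$$\nabla^2V(y)[v,v]=\sum_{A\text{ internal}}(\beta_A-\beta_A^-)\min_{b\in\mathbb R}\sum_{f\in A}p_y(f)(v_f-b)^2.$$
The coefficients are nonnegative because $\beta$ increases along branches. By (7), the Hessian at $y+\tau\xi(z)$ is therefore at least half the Hessian at $y$. Taylor's formula yields, for $\xi=\xi(z)$,
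$$V(y+\xi)-V(y)-\nabla V(y)\cdot\xi\ \ge\ \tfrac14\nabla^2V(y)[\xi,\xi].\tag{8}$$

Now let $z\sim\mathcal D$, so that $\mathbb E\xi=0$. The Gaussian vector $G=(X_{g_f})_f$ has covariance $m\,\mathbb E\xi\xi^\top$. For $t\in[0,1]$, let $U_t$ be $\sqrt{(1-t)/2}\,G$ plus an independent sum of $\mathrm{Poisson}(mt)$ independent copies of $\xi$. The function $V$ is smooth with bounded first and second derivatives. Differentiating the Poisson weights and using Gaussian integration by parts,
$$\frac d{dt}\mathbb EV(U_t)=m\,\mathbb E\Big[V(U_t+\xi)-V(U_t)-\tfrac14\nabla^2V(U_t)[\xi,\xi]\Big]\ge0,$$
where $\xi$ is independent of $U_t$ and the inequality follows from (8). Hence
$$\mathbb EV(U_1)\ge\mathbb EV(G/\sqrt2)\ge\frac w{2\sqrt2}.$$

**Step 4: the expected gap.** Let $b(k)=\mathbb E\max_f\sum_{i\le k}\xi(z_i)_f$ for independent $z_i\sim\mathcal D$. This sequence is subadditive, and it is nondecreasing by Jensen's inequality. Thus $b(k)\le(1+k/m)b(m)$. Averaging over $k\sim\mathrm{Poisson}(m)$ and using (6),
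$$\frac w{2\sqrt2}\le\mathbb EV(U_1)\le2b(m)+\frac{Cw}M.$$
The fixed function $f_T$ contributes nothing to the expected gap. With $f\sim P_S$ and $u_f$ as in Lemma 1,
$$\begin{aligned}
\sqrt m\,\mathbb E\operatorname{gap}_S(P_S)&=\mathbb E\,y(S)_f+\sqrt m\,\mathbb E\langle u_f,e_f\rangle\\
&\ge b(m)-Cw/M&&\text{(by (6), (5) and Lemma 1)}\\
&\ge\frac w{4\sqrt2}-\frac{Cw}M.
\end{aligned}$$
The constant $C$ here depends on neither $M$ nor $M'$. Choosing $M$ large completes the proof. ∎

### B.2 Proof of Corollary 1

(a) Let $\Lambda$ be the supremum in the statement, and let $v=f-g$ with $f,g\in\mathcal F$. Since $|v|\le2$, we have $\|v\|_4^4\le4\|v\|_2^2$. Since $v$ is centered and $v(z)-v(z')$ is always an integer, for independent $z,z'$ we have
$$\|v\|_1\le\mathbb E|v(z)-v(z')|\le\mathbb E(v(z)-v(z'))^2=2\|v\|_2^2.$$
The first bound gives $\operatorname{sp}(T)\ge r(T)^2/4$. Theorem 3 and Sudakov minoration then give $W_{\epsilon,m}\ge c\Lambda$.

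Take $r$ with $\epsilon r^2>\Lambda$. Every finite $r$-separated $T\subseteq\mathcal F$ has $w(T)\le\sqrt m\Lambda$. By Sudakov minoration these sets have bounded size, so we may take a maximal one as $\mathcal G$ in (1). This gives $\Psi_{\epsilon,m}\le2\epsilon r^2+\Lambda$. Letting $\epsilon r^2\downarrow\Lambda$ yields $\Psi_{\epsilon,m}\le3\Lambda$, and Theorem 2 closes the chain of inequalities.

(b) Here $\operatorname{sp}(T)\ge\kappa^{-4}$ and $\|v\|_1\le\|v\|_2$. With $\Lambda$ now the supremum in (b), the same argument gives $W_{\epsilon,m}\ge c\Lambda/\kappa^2$ and $\Psi_{\epsilon,m}\le2\Lambda$. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *Let $0<\epsilon\le1$, $s>0$ and $f_0\in\mathcal F$. Let $\phi_f$ be $f-f_0$ clipped pointwise to $[-s,s]$. Suppose a finite $T\subseteq\mathcal F$ satisfies*
$$\langle\phi_f-\phi_g,f-g\rangle>560\,sW_{\epsilon,m}/\epsilon\quad\text{for all distinct }f,g\in T.$$
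*Then $\log|T|\le2\epsilon mW_{\epsilon,m}/s$.*

*Proof.* Write $W=W_{\epsilon,m}$, $\theta=\epsilon/(4s)$ and $\bar\phi_f=\phi_f-\mathbb E\phi_f$. On $T$, define
$$P_S(f)\propto\exp\Big(-\theta\sum_i\bar\phi_f(z_i)\Big),\qquad p(f)\propto P_S(f)e^{\theta\phi_f(z_1)}.$$
The family $(P_S)$ has sensitivity $\epsilon$. The distribution $p$ does not depend on $z_1$, and $P_S/p\in[e^{-1/2},e^{1/2}]$.

Let $f,g$ be independent draws from $p$. For any centered functions $(v_f)_{f\in T}$,
$$\begin{aligned}
-\mathbb E\sum_fP_S(f)v_f(z_1)&=-\mathbb E\,\frac{\operatorname{Cov}_p\big(v_f(z_1),e^{-\theta\phi_f(z_1)}\big)}{\mathbb E_pe^{-\theta\phi_f(z_1)}}&&(p\text{ independent of }z_1)\\
&=\frac\theta2\,\mathbb E\big[\omega\,(v_f-v_g)(z_1)\,(\phi_f-\phi_g)(z_1)\big]&&\text{(mean value theorem)},
\end{aligned}$$
for a random $\omega\in[e^{-1/2},e^{1/2}]$.

Clipping is monotone and $1$-Lipschitz, so $(f-g)(\phi_f-\phi_g)\ge(\phi_f-\phi_g)^2$ pointwise. Let $I=\mathbb E\langle\phi_f-\phi_g,f-g\rangle$. The priors are symmetric in the sample points, so taking $v_f=f$ gives
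$$W\ge\theta I/4.\tag{9}$$
For $v_f=\bar\phi_f$, the Cauchy–Schwarz inequality bounds the same expression by $\theta I$. By Jensen's inequality, the logarithm of the average unnormalized weight of $P_S$ has nonnegative expectation. Therefore
$$\mathbb E\,\mathsf D(P_S\|\mathrm{Unif}(T))\le\theta^2mI\le\epsilon mW/s.$$

Suppose $\log|T|>2\epsilon mW/s$. Then $|T|\ge2$, and $P_S$ has expected entropy at least $\frac12\log|T|$. Let $q=\mathbb E[1-\max_fP_S(f)]$. Fano's inequality and concavity give $H_2(q)+q\ge1/2$, where $H_2$ is binary entropy in bits. Hence $q\ge0.08$.

Two independent draws from $P_S$ differ with probability at least $q$, so two draws from $p$ differ with probability at least $q/e\ge1/35$. The separation assumption now gives $I>16sW/\epsilon=4W/\theta$, contradicting (9). ∎

### B.4 Proof of Theorem 4

Write $W=W_{\epsilon,m}$. If $W=0$, Theorem 3 shows that $\mathcal F$ is a single point of $L_2$, and $\Psi_{\epsilon,m}=0$. Otherwise set
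$$a=W/\epsilon\in(0,1],\qquad s_j=4\cdot16^{-j}/a,\qquad K=10^5.$$
Let $J$ be least with $s_J\le a$, so that $J\le C\log(e/a)$. Define the pseudometrics $\rho_j(f,g)=\|\min\{|f-g|,s_j\}\|_2$.

**Step 1: partitions.** We construct nested finite partitions $\Pi_j$ of $\mathcal F$ such that any $f,g$ in one cell of $\Pi_j$ satisfy
$$\rho_j(f,g)^2\le Kas_j,\quad\text{and hence}\quad\mathcal D\{|f-g|>s_j\}\le Ka/s_j.\tag{10}$$
The partition $\Pi_0=\{\mathcal F\}$ has this property.

Given $A\in\Pi_j$, pick $f_0\in A$ and define $\phi_f$ as in Lemma 3 with $s=s_j$. For $f,g\in A$, the functions $\phi_f-\phi_g$ and $f-g$ agree outside a set of probability at most $2Ka/s_j$, and their product is nonnegative everywhere. If $\rho_{j+1}(f,g)^2>Kas_{j+1}/4$, then
$$\langle\phi_f-\phi_g,f-g\rangle>\frac{Kas_{j+1}}4-\frac{2Ka}{s_j}s_{j+1}^2=\frac{Kas_j}{128}>560\,as_j.$$
By Lemma 3, a maximal subset of $A$ with this separation has at most $e^{2\epsilon mW/s_j}$ elements. Assign each member of $A$ to a $\rho_{j+1}$-nearest element of that subset. This defines $\Pi_{j+1}$, which satisfies (10) by the triangle inequality. Summing a geometric series,
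$$\log|\Pi_{j+1}|\le3\epsilon mW/s_j.$$

**Step 2: decomposition.** We stop each chain at its first large increment, following Talagrand [13, Chapter 9]. Fix a representative in each cell, and let $f_j$ represent the cell of $f$ in $\Pi_j$. Let $\tau(z)$ be the least $j<J$ with $|f_{j+1}(z)-f_j(z)|>s_j$, or $J$ if there is none. Define
$$g_f(z)=f_{\tau(z)}(z)=f_0(z)+\sum_{j<J}(f_{j+1}-f_j)(z)\,\mathbf 1\{\tau(z)>j\}.$$
The $j$-th summand is determined by the cell of $f$ in $\Pi_{j+1}$, and by (10) its squared norm is at most $Kas_j$. The Gaussian maximal inequality gives
$$w(\{g_f\})\le\sum_{j<J}\sqrt{2Kas_j\log|\Pi_{j+1}|}\le CJ\sqrt m\,W.$$

Let $\ell(z)$ be the least $j<J$ at which $|f_{j+1}-f_j|(z)>s_j$ or $|f-f_{j+1}|(z)>s_{j+1}$, or $J$ if there is none. Then $\ell\le\tau$. Also $|f-f_\ell|\le s_\ell$, where for $\ell=0$ we use $s_0\ge2$. It follows that
$$|f-g_f|\le s_\ell+\sum_{j\ge\ell}s_j\le3s_\ell.$$
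By (10), $\mathcal D\{\ell=j\}\le17Ka/s_j$ for $j<J$. Hence $\|f-g_f\|_1\le51KJa+3a$. Taking $\mathcal G=\{g_f:f\in\mathcal F\}$ in (1) gives $\Psi_{\epsilon,m}\le CJW$. ∎

### B.5 Proof of Corollary 2

(a) If $\mathcal F$ is totally bounded, finite nets in (1) give $\Psi_{\epsilon,m}\to0$, and Theorem 2 applies. Conversely, if $W_{\epsilon,m}\to0$, then $\Psi_{\epsilon,m}\to0$ by Theorem 4. So $\mathcal F$ lies arbitrarily close in $L_1$ to sets of finite Gaussian width. Those sets are totally bounded by Sudakov minoration, and hence so is $\mathcal F$.

(b) For the upper bound, take $\mathcal G=\mathcal F$ in Theorem 2. For the lower bound, fix a finite $T$, let $m\to\infty$ in Theorem 3, and take the supremum over $T$. ∎
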